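# Exact Graph Kernels for Textual Entailment in Time Quadratic in the Number of Alternative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel on tripartite directed acyclic graphs (tDAGs) counts the first-order rules shared by two sentence pairs. Zanzotto, Dell'Arciprete and Moschitti evaluate it by inclusion-exclusion over the set $C$ of maximal correspondences between variables, the alternative constraints. This set is usually small, but their formula can have $2^{|C|}-1$ nonzero terms.

In this paper, we ask whether a small $C$ guarantees a fast exact evaluation, and we prove that it does: $O(n^6|C|^2)$ operations suffice for tDAGs with $n$ nodes. Once the roots of the fragments are fixed, every term that is not an intersection of two constraints cancels. At most $(1/4+o(1))|C|^2$ terms survive, and the constant is optimal. More generally, if consistency can be tested on $r$ elements at a time, only intersections of $r$ maximal solutions survive. It follows that the cliques of any graph can be counted in time polynomial in its size and quadratic in its number of maximal cliques. This extends the algorithm to subgraph kernels on arbitrary graphs. The same method counts independent sets in polynomial time in graphs of bounded induced matching treewidth.

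## 1. Introduction

A rule such as *feed* Y Z → Y *eat* Z consists of two syntactic fragments that share variables. Zanzotto, Dell'Arciprete and Moschitti [17], extending [16], represent both rules and sentence pairs as tDAGs. Their kernel counts the rules that two tDAGs have in common, up to a renaming of the variables.

Their algorithm first collects the set $C$ of maximal renamings under which some fragments match. It then builds the set $C^*$ of all intersections of members of $C$, and evaluates two tree kernels for each member of $C^*$. Its efficiency rests on two observations: $C$ is small in practice, and building $C^*$ empirically takes $O(|C|^2)$ steps on average. In the worst case, however, $C^*$ is exponentially larger than $C$.

This raises a natural question: *can the kernel always be computed in time polynomial in the size of the tDAGs and in $|C|$?* There is reason to expect a negative answer, since counting the sets contained in at least one of $m$ given sets is #P-hard.

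In this paper, we show that the answer is positive, with a quadratic dependence on $|C|$ in the worst case. We use one property of unification: constraints that are pairwise unifiable are jointly unifiable. After a suitable regrouping of the sum, this forces almost all inclusion-exclusion coefficients to vanish. The argument applies to any counting problem with pairwise conflicts. In particular, it gives an extension to general directed acyclic graphs, which [17] proposes as future work.

Section 2 reviews earlier work. Section 3 describes the matches between tDAGs as independent sets. Section 4 proves the cancellation theorem and gives the algorithm. Section 5 determines the worst-case number of terms. Section 6 compares the kernel with its predecessor and derives the consequences for general graphs, and Section 7 concludes.

## 2. Background and related work

### 2.1. Kernels for first-order rules

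Collins and Duffy [3] count the common fragments of two parse trees by dynamic programming. For pairs of trees with variables, Moschitti and Zanzotto [11] use a similarity $K_{max}$ that maximizes over all renamings. The tDAG kernel [16, 17] replaces the maximum by an exact count and is positive semidefinite. The bound stated in [17] is $O(|C^*|n^2|C|)$. We know of no earlier bound that is polynomial in $n$ and $|C|$.

### 2.2. Counting from maximal solutions

The maximal independent sets of a graph can be listed in polynomial time per set [14]. Optimization is therefore easy when there are few of them. Yolov [15] extended this to tree decompositions in which the maximal independent sets have few traces on each bag; see also Lima et al. [9]. These algorithms do not count all independent sets, because one set may lie in many maximal ones.

For counting, the best general bound that we know in terms of the number of maximal sets is quasi-polynomial. It comes from the decision trees of Ehrenfeucht and Haussler [5] for functions with a short CNF and a short DNF. The clique-counting algorithm of Jain and Seshadhri [7] is fast in practice, but its guarantee is exponential in the degeneracy. The subgraph matching kernels of Kriege and Mutzel [8] enumerate the cliques of a product graph one by one.

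Inclusion-exclusion coefficients are, up to sign, values of a Möbius function [13]. The idea that their vanishing can make a counting problem tractable is central to the work of Dalvi and Suciu [4]. The closest structural result to ours is Barmak's lemma [1, Lemma 3.2]: in a clique complex, the union of the stars of the vertices of a simplex is contractible. The case $r=2$ of our Theorem 4.1 can be deduced by applying that lemma to links and taking Euler characteristics. We give an elementary proof for every $r$. To our knowledge, the general statement, the sharp count of terms and the resulting algorithms are new.

## 3. Representing the matches between two tDAGs as independent sets

A tDAG $G=(\tau,\gamma)$ consists of two rooted, ordered, labeled trees and a set of unlabeled *anchors*, which play the role of variables. Each tree node carries at most one anchor, and an anchor may occur on any number of nodes. A *fragment* of a tree consists of a nonempty connected set of internal nodes, called *expanded*, together with all their children.

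We fix two tDAGs $G_1=(\tau_1,\gamma_1)$ and $G_2=(\tau_2,\gamma_2)$, with anchor sets $A_1,A_2$ and at most $n$ nodes each. A *constraint* is a partial bijection $c\subseteq A_1\times A_2$.

**Definition 3.1.** A *match between two trees* is a pair of fragments, one from each tree, that are equal as ordered labeled trees and have anchors in the same positions. Its *relation* is the set of pairs of anchors in corresponding positions.

A *match between $G_1$ and $G_2$* consists of a match between $\tau_1,\tau_2$ and a match between $\gamma_1,\gamma_2$, such that the union of their relations is a constraint. The set $C$ of *alternative constraints* consists of the inclusion-maximal constraints obtained in this way.

Fix a rational decay factor $\lambda>0$; the kernel of [17] has $\lambda=1$. A match with $j$ pairs of expanded nodes has weight $\lambda^j$. The kernel $K(G_1,G_2)$ is the total weight of the matches between $G_1$ and $G_2$. As in the recursion of [3], on which [17] builds, a rule that occurs repeatedly contributes once for each pair of occurrences. We assume that some match exists, since otherwise $K=0$.

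Let $K_S(\theta_1,\theta_2,c)$ be the total weight of the matches between two trees whose relation is contained in $c$. The formula of [17, Theorem 4.2] is

$$K(G_1,G_2)=\sum_{c\in C^*}N(c)\,K_S(\tau_1,\tau_2,c)\,K_S(\gamma_1,\gamma_2,c), \tag{1}$$

where $N(c)$ is the sum of $(-1)^{|J|-1}$ over the nonempty subsets $J\subseteq C$ with intersection $c$.

We will instead group the matches by their roots. A pair $x=(u_1,u_2)$ of internal nodes is a *matching production* if expanding $u_1$ and $u_2$ alone gives a match. We write $\rho(x)$ for the relation of that match. The *children* of $x$ are the matching productions formed by the $i$-th child of $u_1$ and the $i$-th child of $u_2$, for some $i$.

**Definition 3.2.** A *root choice* $q=(x_\tau,x_\gamma)$ consists of a matching production of $\tau_1,\tau_2$ and one of $\gamma_1,\gamma_2$, such that $\rho(x_\tau)\cup\rho(x_\gamma)$ is a constraint. The two roots and their descendants form a forest. For $x$ in this forest, let $\pi(x)$ be the union of $\rho(y)$ over $x$, its ancestors in the forest, and both roots.

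The *conflict graph* $H_q$ has vertex set
$$V_q=\{x:\pi(x)\text{ is a constraint}\},$$
and $x,y$ are adjacent when $\pi(x)\cup\pi(y)$ is not a constraint.

Distinct members of $V_q$ have distinct first components, so $|V_q|\le n$. A subset of $V_q$ is *rooted* if it contains both roots and the parent of each of its other members. For $I\subseteq V_q$ and a constraint $c$, we put
$$\pi(I)=\bigcup_{x\in I}\pi(x),\qquad V_q(c)=\{x\in V_q:\pi(x)\subseteq c\}.$$
Note that $V_q(c)\cap V_q(c')=V_q(c\cap c')$.

**Lemma 3.1.** For every root choice $q$, the following properties hold:

1. the matches with roots $q$ correspond bijectively to the rooted independent sets $F$ of $H_q$, and the weight of $F$ is $\lambda^{|F|}$;
2. every maximal independent set of $H_q$ is rooted and equals $V_q(c)$ for some $c\in C$.

In particular, the number $m_q$ of maximal independent sets of $H_q$ is at most $|C|$.

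**Proof:**
A relation fails to be a partial bijection exactly when it contains two pairs that agree in one coordinate and differ in the other. Hence $I$ is independent if and only if $\pi(I)$ is a constraint.

A pair of tree matches with roots $q$ is specified by its set $F$ of pairs of expanded nodes. This can be any parent-closed subset of the forest that contains both roots. The union of the two relations is $\bigcup_{x\in F}\pi(x)$. It is a constraint exactly when $F\subseteq V_q$ and $F$ is independent. This proves property 1.

Let $S$ be a maximal independent set. It is nonempty, and adding a root or the parent of a member does not change $\pi(S)$. So $S$ is rooted. By property 1, $\pi(S)\subseteq c$ for some $c\in C$. The set $V_q(c)$ is independent and contains $S$, so it equals $S$. □

## 4. An efficient algorithm for computing the kernel

In this section, we define the coefficients for an arbitrary family of sets (Section 4.1), show which of them vanish (Section 4.2), and compute the others (Section 4.3).

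### 4.1. Inclusion-exclusion coefficients

We write $[P]$ for the indicator of a statement $P$. By Möbius inversion, every function $f$ on the subsets of a finite set $V$ has a unique *expansion*

$$f(I)=\sum_{d\subseteq V}a(d)\,[I\subseteq d],\qquad\text{namely}\qquad a(d)=\sum_{d\subseteq F\subseteq V}(-1)^{|F\setminus d|}f(F). \tag{2}$$

Its *terms* are the sets $d$ with $a(d)\ne0$.

**Definition 4.1.** A *complex* $\Delta$ on $V$ is a nonempty family of subsets of $V$ that is closed under taking subsets. It is *$r$-local* if every set outside $\Delta$ has a subset of size at most $r$ outside $\Delta$. We write $N_\Delta(d)$ for the coefficients in the expansion of $[I\in\Delta]$, and we call the terms of this expansion the terms of $\Delta$.

The independent sets of a graph form a 2-local complex. By (2), every term of $\Delta$ belongs to $\Delta$, and

$$N_\Delta(d)=1-\sum_{d'\supsetneq d}N_\Delta(d')\qquad\text{for }d\in\Delta. \tag{3}$$

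By uniqueness, inclusion-exclusion over the maximal sets of $\Delta$ gives exactly these coefficients once equal intersections are collected. Thus the numbers $N(c)$ in (1) are the coefficients of the complex generated by $C$. That complex need not be 2-local, which is why we fix the roots.

### 4.2. General idea for the cancellation

#### 4.2.1. Intuitive explanation

Consider productions $x_1,\dots,x_k,y_1,\dots,y_k$. Suppose that each $y_i$ conflicts with $x_i$ and with every other $y_j$. The maximal independent sets are $X=\{x_1,\dots,x_k\}$ and the sets $M_i=(X\setminus\{x_i\})\cup\{y_i\}$.

All $2^k$ subsets of $X$ are intersections of these $k+1$ sets. Yet
$$[I\text{ is independent}]=[I\subseteq X]+\sum_{i=1}^k\big([I\subseteq M_i]-[I\subseteq X\cap M_i]\big),$$
so only $2k+1$ coefficients are nonzero.

The reason is that a maximal set $M$ has no internal conflicts. Once we have decided which productions outside $M$ to use, each production in $M$ is either forbidden or freely available. The available ones form the intersection of $M$ with a single other maximal set.

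#### 4.2.2. Formalization

**Lemma 4.1.** Let $\Delta$ be a complex on $V$, let $U\subseteq V$, and let $J\in\Delta$ be disjoint from $U$. Consider the complex $\Delta_{U,J}=\{I\subseteq U:I\cup J\in\Delta\}$ on $U$.

1. Every maximal set of $\Delta_{U,J}$ has the form $S\cap U$, with $S$ maximal in $\Delta$.
2. If $U\in\Delta$ and $\Delta$ is $r$-local with $r\ge2$, then $\Delta_{U,J}$ is $(r-1)$-local.

**Proof:**
Let $T$ be maximal in $\Delta_{U,J}$, and extend $T\cup J$ to a maximal set $S$ of $\Delta$. Then $S\cap U$ belongs to $\Delta_{U,J}$ and contains $T$, so it equals $T$.

For property 2, let $I\subseteq U$ with $I\cup J\notin\Delta$. Choose $E\subseteq I\cup J$ with $E\notin\Delta$ and $|E|\le r$. Since $U\in\Delta$, the set $E$ is not contained in $U$, and so $|E\cap I|\le r-1$. Since $(E\cap I)\cup J$ contains $E$, the set $E\cap I$ is outside $\Delta_{U,J}$. □

We can now state the cancellation theorem.

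**Theorem 4.1.** Let $\Delta$ be an $r$-local complex with $r\ge1$. Let $d$ be a term of $\Delta$, and let $M$ be any maximal set containing $d$. Then there are maximal sets $S_1,\dots,S_{r-1}$, not necessarily distinct, with
$$d=M\cap S_1\cap\dots\cap S_{r-1}.$$
If $\Delta$ has $m$ maximal sets, each of them therefore contains at most $m^{r-1}$ terms, and there are at most $m^r$ terms in all.

**Proof:**
We use induction on $r$. A 1-local complex consists of all subsets of one set $M$, and $M$ is its only term.

Let $r\ge2$. In the second formula of (2), write $F=I\cup J$ with $I\subseteq M$ and $J\subseteq V\setminus M$. Since $d\subseteq M$, we obtain
$$N_\Delta(d)=\sum_{\substack{J\subseteq V\setminus M\\ J\in\Delta}}(-1)^{|J|}\sum_{\substack{I\supseteq d\\ I\in\Delta_{M,J}}}(-1)^{|I\setminus d|}=\sum_{\substack{J\subseteq V\setminus M\\ J\in\Delta}}(-1)^{|J|}N_{\Delta_{M,J}}(d).$$
The left side is nonzero, so $d$ is a term of some $\Delta_{M,J}$. This complex is $(r-1)$-local by Lemma 4.1. By induction, $d$ is an intersection of $r-1$ of its maximal sets. By Lemma 4.1 again, each of these has the form $M\cap S_i$ with $S_i$ maximal in $\Delta$. □

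We return to the kernel. Let $N_q$ denote the coefficients of the complex of independent sets of $H_q$. For a rooted set $d$ and $x\in d$, define

$$D_d(x)=\lambda\prod_{\substack{y\in d\\ y\text{ child of }x}}\big(1+D_d(y)\big). \tag{4}$$

This is the Collins–Duffy recursion restricted to $d$.

**Theorem 4.2.** Given two tDAGs $G_1$ and $G_2$, we have

$$K(G_1,G_2)=\sum_{q=(x_\tau,x_\gamma)}\ \sum_{d:\,N_q(d)\ne0}N_q(d)\,D_d(x_\tau)\,D_d(x_\gamma). \tag{5}$$

Every $d$ in the inner sum is rooted and equals $V_q(c\cap c')$ for some $c,c'\in C$.

**Proof:**
By Theorem 4.1 with $r=2$, each such $d$ is an intersection of two maximal independent sets. Lemma 3.1 then gives the second assertion.

By the same lemma, the total weight of the matches with roots $q$ is
$$\sum_{F\text{ rooted}}\lambda^{|F|}[F\text{ is independent}]=\sum_dN_q(d)\sum_{\substack{F\text{ rooted}\\F\subseteq d}}\lambda^{|F|}.$$
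In the last sum, the parts of $F$ below the two roots are chosen independently. Each child in $d$ of a chosen production is either omitted or continued recursively. The last sum is therefore $D_d(x_\tau)D_d(x_\gamma)$. □

### 4.3. Determining the coefficients

It remains to find the terms without visiting the intersections that cancel. We insert the vertices one at a time, so we do not even need to know $C$.

**Lemma 4.2.** Let $f$ be a function on the subsets of $U$, let $x\notin U$, and let $\Gamma\subseteq U$. For $I\subseteq U\cup\{x\}$, define
$$f^+(I)=f(I\setminus\{x\})\,[x\notin I\text{ or }I\cap\Gamma=\emptyset].$$
The expansion of $f^+$ is obtained from that of $f$ by replacing each $[I\subseteq d]$ with

$$[I\subseteq d]+[I\subseteq(d\setminus\Gamma)\cup\{x\}]-[I\subseteq d\setminus\Gamma] \tag{6}$$

and collecting equal sets.

**Proof:**
If $x\notin I$, the last two summands of (6) cancel. If $x\in I$, the first and third summands vanish, and the second equals $[I\setminus\{x\}\subseteq d]\,[I\cap\Gamma=\emptyset]$. The claim follows by linearity. □

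```
Algorithm Expand(H)
    T ← the table with the single entry T[∅] = 1
    FORALL vertices x of H, in any order
        Γ ← the neighbors of x that have already been processed
        T' ← a copy of T                 (absent entries count as 0)
        FORALL keys d of T
            add T[d] to T'[(d \ Γ) ∪ {x}]
            subtract T[d] from T'[d \ Γ]
        T ← T' without its zero entries
    RETURN T
```

Figure 1. Algorithm for computing the nonzero coefficients

**Lemma 4.3.** Let $H$ have $s$ vertices and $m$ maximal independent sets. The algorithm in Figure 1 returns the expansion of $[I\text{ is independent in }H]$ in $O(s^2m^2)$ operations on integers of $O(s)$ bits.

**Proof:**
By Lemma 4.2, after a set $U$ of vertices has been processed, the table holds the expansion for the induced subgraph $H[U]$. By Lemma 4.1 with $J=\emptyset$, this subgraph has at most $m$ maximal independent sets. By Theorem 4.1, $T$ has at most $m^2$ entries, and so $T'$ has at most $3m^2$.

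We store the keys as bit strings in a trie, so each access costs $O(s)$. There are $s$ rounds. By (2), the entries of $T$ are at most $2^s$ in absolute value, and each intermediate value is a signed sum of at most $2^s+1$ such entries. □

**Theorem 4.3.** The kernel $K(G_1,G_2)$ can be computed exactly from $G_1$ and $G_2$ in
$$O\Big(n^5+n^2\sum_qm_q^2\Big)\subseteq O\big(n^6|C|^2\big)$$
operations on numbers with polynomially many bits.

**Proof:**
There are at most $n^4$ candidate root choices, and each is tested in time $O(n)$.

For a root choice $q$, the relations $\rho(y)$ in its forest have total size $O(n)$. For each $x$, we build and test $\pi(x)$ in time $O(n)$. One top-down pass then marks every $y$ such that $\rho(y)$ clashes with $\pi(x)$ or the parent of $y$ is marked. The marked members of $V_q$ are the neighbors of $x$. Thus $H_q$ is built in time $O(n^2)$.

Lemma 4.3 gives the at most $m_q^2$ terms in $O(n^2m_q^2)$ operations. Each term of (5) is evaluated by (4) in $O(n)$ operations. Finally, $m_q\le|C|$ by Lemma 3.1. □

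## 5. Worst-case analysis

### 5.1. The number of surviving terms

Since expansions are unique, the number of terms of a complex is the smallest possible length of a formula of this kind. For pairwise conflicts we can determine its maximum asymptotically.

**Theorem 5.1.** A 2-local complex with $m$ maximal sets has at most
$$\frac{m^2}{4}+\sqrt2\,m^{3/2}+m$$
terms. For every $m\ge4$, some such complex has $\lfloor m^2/4\rfloor+m+1$ terms.

**Proof:**
We build an auxiliary graph whose vertices are the $m$ maximal sets. For each non-maximal term $d$, Theorem 4.1 gives two distinct maximal sets with intersection $d$. We choose one such pair and join it by an edge labeled $d$. Different terms give different edges. If there are $e$ edges, the complex has $e+m$ terms. Let $t$ be the number of triangles of the auxiliary graph.

Consider a triangle $M_1,M_2,M_3$, and let $U$ be the union of its three labels. Each element of $U$ lies in at least two of the $M_i$, so any two elements lie in a common $M_i$. By 2-locality, $U$ belongs to the complex; this step is Gilmore's criterion [2]. Hence all three labels lie in one maximal set.

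By Theorem 4.1, a maximal set contains at most $m$ labels. Any $m$ edges span at most $(2m)^{3/2}/6$ triangles, since their adjacency matrix $B$ satisfies $\operatorname{tr}B^3\le(\operatorname{tr}B^2)^{3/2}$. Summing over the maximal sets gives
$$3t\le\sqrt2\,m^{5/2}.$$
On the other hand, the classical count of common neighbors [10] gives
$$3t\ge\sum_{\text{edges }uv}(\deg u+\deg v-m)=\sum_u(\deg u)^2-em\ge\frac em\,(4e-m^2).$$
If $e\ge m^2/4$, these two bounds imply $4e-m^2\le4\sqrt2\,m^{3/2}$. This proves the upper bound.

For the lower bound, take the cells of an $a\times b$ grid, with $a=\lfloor m/2\rfloor$ and $b=\lceil m/2\rceil$. Two cells conflict when they share neither a row nor a column. The maximal independent sets are the $m$ rows and columns. By (3), each of these has coefficient $1$, each single cell has coefficient $-1$, and the empty set has coefficient $(a-1)(b-1)\ne0$. There are no other intersections, so there are $ab+m+1$ terms. □

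The exponent in Theorem 4.1 is also optimal for every $r\ge2$. For $k\ge2$, take as maximal sets the $m=rk$ subsets of $\{1,\dots,k\}^r$ obtained by fixing one coordinate.

To see that this complex is $r$-local, let $E$ be a minimal set outside it with $|E|\ge3$. For each $p\in E$, some coordinate is constant on $E\setminus\{p\}$. Different points give different coordinates, since otherwise that coordinate would be constant on $E$. Hence $|E|\le r$.

Each of the $(m/r)^r$ single points is the intersection of exactly one family of maximal sets, so its coefficient is $(-1)^{r-1}$.

### 5.2. Worst-case pairs of tDAGs

In the constructions below, $\gamma_1=\gamma_2$ is a single production without anchors. If every anchor is required to occur in both trees, we can add all anchors below a leaf of $\gamma_j$, using different labels for $j=1$ and $j=2$. This creates no new match.

**Lemma 5.1.** From any graph $H$ with $s\ge1$ vertices one can build, in polynomial time, two tDAGs such that:

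1. for one root choice $q$, the graph $H_q$ is $H$ together with two isolated vertices;
2. $|C|$ is the number of maximal independent sets of $H$;
3. for $\lambda=1$, the value $K(G_1,G_2)-s$ is the number of independent sets of $H$.

**Proof:**
The trees $\tau_1,\tau_2$ differ only in their anchors, and the labels within a tree are all distinct. The root has one child for each vertex $x$ of $H$. That child has a private leaf and one leaf for each edge $e\ni x$. The private leaf carries $a_x$ in $\tau_1$ and $b_x$ in $\tau_2$. The leaf for $e$ carries $a_e$ in $\tau_1$ and $b_{e,x}$ in $\tau_2$.

The constraints $\rho(x)$ are nonempty and pairwise disjoint. Two of them clash exactly when the corresponding vertices are adjacent. Choosing the roots of the trees as $q$ gives property 1.

The constraints of all matches are exactly the unions $\bigcup_{x\in I}\rho(x)$ with $I$ independent, which gives property 2. There is one match with roots $q$ for each independent set, and one further match for each vertex. This gives property 3. □

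Applied to the grid, the lemma shows that one inner sum of (5) can have $\lfloor|C|^2/4\rfloor+|C|+1$ terms, since isolated vertices are simply added to every term. Moreover, counting independent sets is #P-hard [12]. So the dependence on $|C|$ in Theorem 4.3 cannot be removed unless $\mathrm{FP}=\#\mathrm P$.

Dropping the zero coefficients from (1), without fixing the roots, would not have been enough.

**Lemma 5.2.** For every $k\ge2$ there are tDAGs with $O(k^2)$ nodes and $|C|=k$ for which (1) has $2^k-1$ nonzero summands.

**Proof:**
Let $\tau_1,\tau_2$ have different root labels and be otherwise identical, with all labels distinct within a tree. The root has children $R_1,\dots,R_k$. For each $j\ne i$, the node $R_i$ has a child whose only child is a leaf carrying anchor $j$.

The alternative constraints are the identity maps on the sets $\{1,\dots,k\}\setminus\{i\}$. Their $2^k-1$ nonempty subfamilies have distinct intersections, so every $N(c)$ is $\pm1$. Both factors $K_S$ are positive, because the productions at the $R_i$ and the production of $\gamma_1$ match under the empty constraint. □

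## 6. Discussion

### 6.1. Comparison with $K_{max}$

The older similarity, in the form used in [17], is
$$K_{max}(G_1,G_2)=\max_c K_S(\tau_1,\tau_2,c)\,K_S(\gamma_1,\gamma_2,c),$$
where $c$ ranges over all one-to-one correspondences between anchors. It is described there as an approximation of $K$. Yet it has no analogue of Theorem 4.3 unless $\mathrm P=\mathrm{NP}$.

To see this, take a graph $H$ and an integer $k\ge2$. Let the root of $\tau_1$ have one child $E\to X\,X$ with leaf anchors $(i,j)$ for each $1\le i<j\le k$. Let the root of $\tau_2$ have a different label, and one such child for each ordered pair of adjacent vertices of $H$. Take $\gamma_1,\gamma_2$ as in Section 5.2, and $\lambda=1$.

Every match uses one production of $\tau_1$ and one of $\tau_2$, so $|C|\le n^2$. However, $K_{max}=\binom k2$ exactly when $H$ has a clique of size $k$.

### 6.2. General graphs and structures

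For rational weights $w_x$, the expansion of a complex gives

$$Z_\Delta(w):=\sum_{I\in\Delta}\prod_{x\in I}w_x=\sum_dN_\Delta(d)\prod_{x\in d}(1+w_x). \tag{7}$$

**Theorem 6.1.** The weighted number of independent sets of a graph with $s$ vertices and $m$ maximal independent sets can be computed in $O(s^2m^2)$ operations. The same holds for cliques, with $m$ the number of maximal cliques.

For fixed $r$, let $\Delta$ be an $r$-local complex with $m$ maximal sets, given by its minimal non-members. Then $Z_\Delta(w)$ can be computed in time polynomial in the input size and $m$.

**Proof:**
The statements about graphs follow from Lemma 4.3, equation (7) and complementation.

For fixed $r$, the minimal transversals of a hypergraph with edges of size at most $r$ can be listed in time polynomial in the input and output sizes [6]. The maximal sets of $\Delta$ are the complements of the minimal transversals of its minimal non-members. We list them, form their at most $m^r$ intersections of $r$ sets, and apply (3) in order of decreasing size. All other coefficients vanish by Theorem 4.1. We then evaluate (7). □

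Some locality assumption is needed. The complex generated by the complements of the edges of a graph has at most one maximal set per edge. Its members are the sets that are not vertex covers, and counting them is #P-hard [12].

Now take two arbitrary labeled simple directed graphs, with $e_1$ and $e_2$ arcs. An isomorphism between two subgraphs without isolated nodes is a set of pairs of arcs, with matching arc and endpoint labels, whose endpoint correspondences form a partial bijection. This is a pairwise condition.

The kernel that counts all these isomorphisms, between connected or disconnected subgraphs, can therefore be computed in $O(e_1^2e_2^2m^2)$ operations. Here $m$ is the number of isomorphisms that cannot be extended. Applying Theorem 6.1 to the product graph of [8] gives the analogous result for induced subgraphs. The second part of the theorem covers partial isomorphisms between relational structures of any fixed arity.

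### 6.3. Many alternatives with few local ones

Independent ambiguities multiply the number of maximal sets. For graphs, it is enough that there be few alternatives on each bag of a tree decomposition.

**Theorem 6.2.** Suppose that a graph $H$ is given with a tree decomposition such that, for each bag $X$, there are at most $\theta$ sets of the form $S\cap X$ with $S$ a maximal independent set of $H$. Then the weighted number of independent sets of $H$ can be computed in time $\theta^4$ times a polynomial in the input size.

**Proof:**
We convert the decomposition to the standard form with introduce, forget and join nodes, and with empty bags at the root and the leaves. Every new bag is a subset of an old bag, so the hypothesis is preserved.

Consider a node with bag $X$, and let $W$ be the union of the bags in its subtree. For $I\subseteq X$, put
$$f(I)=\sum_{J\subseteq W\setminus X}[I\cup J\text{ is independent}]\prod_{y\in J}w_y.$$
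Let $N_W$ denote the coefficients for $H[W]$. Substituting that expansion gives
$$f(I)=\sum_dN_W(d)\,[I\subseteq d\cap X]\prod_{y\in d\setminus X}(1+w_y).$$
By Theorem 4.1 and Lemma 4.1, every term of $f$ has the form $(S\cap X)\cap(S'\cap X)$, with $S,S'$ maximal independent sets of $H$. Hence $f$ has at most $\theta^2$ terms.

We compute these expansions from the leaves upward, collecting equal sets and deleting zero coefficients after each step.

- At a leaf, the only term is $\emptyset$, with coefficient $1$.
- When $x$ is introduced, all its neighbors in $W$ lie in the bag, so Lemma 4.2 applies.
- When $x$ is forgotten, each term $d$ becomes $d\setminus\{x\}$. Its coefficient is multiplied by $1+w_x$ if $x\in d$.
- At a join, $f$ is the product of the functions of the two children. We multiply the expansions using $[I\subseteq d][I\subseteq d']=[I\subseteq d\cap d']$, which takes at most $\theta^4$ products.

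By (2), all coefficients have polynomially many bits. The answer is $f(\emptyset)$ at the root. □

A graph has *induced matching treewidth* at most $k$ if it has a tree decomposition in which no bag meets all the edges of an induced matching of size $k+1$. Yolov [15] proved that, for fixed $k$, such a graph has a decomposition with polynomially bounded $\theta$, and that one can be found in polynomial time; see also [9, Section 1]. He used this to find a maximum-weight independent set. Theorem 6.2 strengthens optimization to exact counting.

**Corollary 6.1.** For every fixed $k$, the weighted number of independent sets can be computed in polynomial time in graphs of induced matching treewidth at most $k$. This includes all graphs with no induced matching of size $k+1$.

## 7. Conclusions

We have shown that a small set of alternative constraints always makes the tDAG kernel tractable. After the roots are fixed, only pairwise intersections of constraints contribute. Their worst-case number is $(1/4+o(1))|C|^2$, and they can be found without constructing $C$ or $C^*$. The same cancellation gives exact counting algorithms for general graphs and for conflicts of any bounded size.

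Our analysis is theoretical. Its worst-case power of $n$ is larger than the one in [17], and we have not compared the two algorithms on entailment data. Theorem 5.1 concerns the length of inclusion-exclusion formulas, so it leaves open whether a different method can achieve a subquadratic dependence on $|C|$.
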